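\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\lessapprox}

\title{Sharp rates for gradient-enhanced approximations\\ of parametric equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much adjoint gradients improve the non-intrusive approximation of a quantity of interest that depends on arbitrarily many random parameters. If the influence of the $k$th parameter decays like $k^{-r}$, $r>1$, the optimal $L^2$ error from $n$ function values is of order $n^{-(r-1/2)}$. We prove that when $m$ of the $n$ samples also carry a gradient, the optimal error is
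$n^{-(r-1/2)}(m+1)^{-\kappa}$, up to a factor $n^{\pm\varepsilon}$. For well-posed equations of polynomial degree $p$ in a Hilbert space, $\kappa=1/(2p+2)$. Thus gradients gain a quarter of an order for linear equations and a sixth for quadratic ones. For diffusion equations with H\"older continuous coefficients we attain $\kappa=1/2$, which is sharp as the H\"older exponent tends to zero. The upper bounds use independent uniform points. The lower bounds allow adaptive points and derivatives of any fixed order.
\end{abstract}

\section{Introduction}
A basic task in uncertainty quantification is to approximate a scalar output $q(y)$ of a differential equation with random parameters $y\in[-1,1]^d$, using few solves of the equation. One additional adjoint solve yields all $d$ partial derivatives of $q$. For this reason gradient data have been added to sparse polynomial methods \cite{PHD,GNZ,AS}, sparse grids \cite{BILT} and neural networks \cite{FZ,WHOZ}.

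Feng and Zeng \cite{FZ} trained two-layer networks on an elliptic problem with gradients supplied at $0\%$, $20\%$ or $100\%$ of the sample points, and observed that gradients save many samples. Their generalization bound does not account for the saving. It has the same order in the sample size as the bound without gradients, and a further factor $d$. This leaves two questions. Can gradients improve the dimension-independent \emph{rate} of convergence for parametric equations? If so, how does the gain depend on the proportion of samples that carry a gradient?

We answer both questions in the standard setting where the $k$th parameter enters the equation with weight $\mathcal O(k^{-r})$, $r>1$. Our results are the following.
\begin{itemize}
\item For well-posed equations of degree $p$ in a Hilbert space, the optimal error from $n$ samples, $m$ of them with gradients, is
\[
n^{-(r-1/2)}\,(m+1)^{-1/(2p+2)}
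\]
up to a factor $n^{\pm\varepsilon}$, for all $0\le m\le n$. It is attained from independent uniform points by solving $\mathcal O(\log n)$ convex programs whose size is polynomial in $n$ and independent of $d$.
\item For diffusion equations with H\"older coefficients, the type of problem tested in \cite{FZ}, the last factor improves to $(m+1)^{-1/2}$. Gradients then raise the rate from $r-1/2$ to $r$. No larger exponent is valid for all positive H\"older exponents.
\item Neither adaptivity nor derivatives of any fixed higher order improve these exponents.
\end{itemize}

The benchmark rate $r-1/2$ comes from the sparse polynomial approximation theory of Cohen, DeVore and Schwab \cite{CDS}, extended to nonlinear equations in \cite{CCS}. It can be improved under further hypotheses on the supports of the coefficient functions \cite{BCM}, which we do not make. Adcock, Dexter and Moraga \cite{ADM} showed that the benchmark is optimal for holomorphic functions when each sample is one linear measurement, and they review the sampling methods that nearly attain it. For gradient data, \cite{PHD,GNZ} improve the coherence conditions for $\ell^1$ recovery. Adcock and Sui \cite{AS} obtain an error bound in a stronger norm from a sample size of the same order. Sobolev training of random feature models is analyzed in \cite{FLMS}. To our knowledge, no earlier result improves the dimension-independent $L^2$ exponent for these equations by means of gradients.

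Our proof uses the algebraic form of the equation in addition to analyticity. The Taylor coefficients of $q$ form tensors. A tensor with one very long index is recovered linearly from gradients, because a gradient reveals that whole index at once. Every other large tensor can be cut, at a place dictated by the equation, into a reasonably balanced matrix of small nuclear norm. Such a matrix is recovered from function values, and the degree $p$ determines how balanced the cut can be. For linear equations the factorization is that of the Hankel matrix of a rational series \cite{Fl}. We also borrow the analysis of nuclear-norm estimators \cite{KLT}, the repeated Monte Carlo correction of a residual \cite{Kr}, and Gaussian priors for lower bounds \cite{He}. In the diffusion case the tensors are two-layer networks with controlled path norm. Barron regularity of elliptic solution operators is studied in \cite{CGHL}; we prove the local form of this property that we need.

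Section 2 defines the sampling model and the classes of equations. Section 3 states and proves the error estimates. Section 4 applies them to uncertainty quantification, and Section 5 concludes.

\section{Preliminaries}
\subsection{Problem setup}
Let $Y=[-1,1]^d$ carry the uniform probability measure, with $L^P$ norms $\|\cdot\|_P$. We write $P_\nu$, $\nu\in\mathbb N_0^d$, for the orthonormal Legendre polynomials, $\mathbf e_k$ for the unit multi-indices, and $[t]=\{1,\dots,t\}$. Throughout the paper we fix $r>1$ and $K\ge2$, and put
\[
s=r-\tfrac12>\tfrac12 .
\]
Constants may depend on the parameters of the class under study. They never depend on $d$, $n$, $m$ or the particular target.

\begin{dfn}[\bf Gradient-enhanced methods]
An $(n,m)$-method evaluates $q$ at $n$ points of $Y$, evaluates $\nabla q$ at no more than $m$ of them, and returns a function $\hat q$. The points may be chosen randomly and adaptively. For a class $\cQ$, let $\cE_1(n,m;\cQ)$ be the infimum of all $\Delta$ such that, for every $d$, some $(n,m)$-method satisfies
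\[
\mathbb P\big(\|q-\hat q\|_2\le\Delta\big)\ge\tfrac12\qquad\text{for all $q\in\cQ$ with $d$ parameters}.
\]
We define $\cE_j(n,m;\cQ)$ in the same way, with $\nabla q$ replaced by all partial derivatives of order at most $j$.
\end{dfn}

Clearly $\cE_j\le\cE_1$ for $j\geq1$. These methods are non-intrusive: they know the class, but they see the equation only through the samples.

\subsection{Two classes of quantities of interest}
\begin{dfn}[\bf Equations of degree $p$]
Let $p\ge1$. The class $\cQ_p$ consists of the functions $q(y)=\<g,u(y)\>$, where $H$ is a real Hilbert space, $\|g\|\le K$, and $u:Y\to H$ is a continuous solution of
\begin{equation}\label{eq:abstract}
\cF(y,u):=\cF_0(u)+\sum_{k=1}^dy_k\cF_k(u)=0,\qquad \cF_k(u)=\sum_{i=0}^pA_{k,i}(u,\dots,u).
\end{equation}
Here $A_{k,i}:H^i\to H$ is $i$-linear, $\|A_{0,i}\|\le K$, and $\|A_{k,i}\|\le Kk^{-r}$ for $k\ge1$. We require $\|u(y)\|\le K$ and $\|D_u\cF(y,u(y))^{-1}\|\le K$ on $Y$.
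\end{dfn}

For the second class, fix $0<\alpha<1$ and a torus $\mathbb T=(\R/\mathbb Z)^{d_0}$. The $C^\alpha$ norm is the maximum of the supremum norm and the H\"older seminorm. For vector fields we also take the maximum over the components.

\begin{dfn}[\bf H\"older diffusion]
The class $\cD_\alpha$ consists of the functions $q(y)=\ell(\nabla u(y))$, where $\ell$ is a linear functional of norm at most $K$ on $C^\alpha$ vector fields and $u(y)\in H^1(\mathbb T)$ solves
\begin{equation}\label{eq:diffusion}
\operatorname{div}\big(a(y)\nabla u\big)=\operatorname{div}\Big(F_0+\sum_{k=1}^dy_kF_k\Big),\qquad a(y)=\Phi\Big(\psi_0+\sum_{k=1}^dy_k\psi_k\Big)\ge\frac1K .
\end{equation}
Here $\Phi(z)=z$, or $\Phi(z)=a_*+e^z$ with $0\le a_*\le K$. The $C^\alpha$ norms of $\psi_0,F_0$ are at most $K$, and those of $\psi_k,F_k$ are at most $Kk^{-r}$ for $k\geq1$.
\end{dfn}

\section{Error estimates for gradient-enhanced approximations}
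This section is devoted to the following theorem.

\begin{thm}[\bf Optimal gradient-enhanced rates]\label{thm:main}
Let $(\cQ,\kappa)$ be either $\big(\cQ_p,\frac1{2p+2}\big)$ or $\big(\cD_\alpha,\frac12\big)$. Fix $\varepsilon>0$ and $j\ge1$. There are $C,c>0$ such that the following hold for all $n\ge2$ and $0\le m\le n$.
\begin{enumerate}
\item[(i)] We have
\[
\cE_1(n,m;\cQ)\le C\,n^{-(r-1/2)+\varepsilon}\,(m+1)^{-\kappa}.
\]
This error is attained with probability at least $1-Cn^{-c}$ from independent uniform points, with gradients at the first $m$ points.
\item[(ii)] We have
\[
\cE_j(n,m;\cQ)\ge c\,(\log n)^{-1/2}\,n^{-(r-1/2)}\,(m+1)^{-\kappa-\varepsilon}.
\]
For $\cD_\alpha$ this is asserted when $\alpha\le\alpha_0(\varepsilon,r,j)$, where $\alpha_0>0$, and for every $\alpha$ when $m=0$.
\end{enumerate}
\end{thm}

Part (i) is proved in Sections \ref{sec:local}--\ref{sec:upper}, and part (ii) in Section \ref{sec:lower}.

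\subsection{Local expansions}\label{sec:local}
For $\mathbf k=(k_1,\dots,k_t)$ and $S\subset[t]$, write $\mathbf k_S=(k_i)_{i\in S}$.

\begin{lemma}\label{lem:local}
There is a constant $C_0$ with the following property. For every sufficiently small $\eta>0$, the cube splits into at most $J(\eta)$ congruent boxes such that on each box, after rescaling it to $Y$, every $q\in\cQ$ has an expansion
\begin{equation}\label{eq:expansion}
q(y)=\sum_{t\ge0}\ \sum_{\theta\in\Theta_t}\ \sum_{\mathbf k\in[d]^t}T_\theta(\mathbf k)\prod_{i=1}^tb_{k_i}y_{k_i}.
\end{equation}
Here $0<b_k\le k^{-r}$, $\sum_kb_k\le\eta$, $|\Theta_t|\le C_0^t$ and $|T_\theta(\mathbf k)|\le C_0^{t+1}$. The boxes, the numbers $b_k$ and the sets $\Theta_t$ do not depend on $q$. Moreover, for $t\ge1$:
\begin{enumerate}
\item[(i)] If $\cQ=\cQ_p$, each $\theta$ is a tree whose vertices have between $1$ and $p+1$ neighbors, with $t$ distinct vertices labeled $1,\dots,t$. If deleting an edge splits the labels into $S$ and $S^c$, then
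\[
T_\theta(\mathbf k)=\<F(\mathbf k_S),G(\mathbf k_{S^c})\>,\qquad \|F(\mathbf k_S)\|,\ \|G(\mathbf k_{S^c})\|\le C_0^{t+1},
\]
for suitable vectors in $H$.
\item[(ii)] If $\cQ=\cD_\alpha$, then $T_\theta\in C_0^{t+1}\operatorname{conv}\{\sigma^1\otimes\dots\otimes\sigma^t:\sigma^i\in\{\pm1\}^d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $L$ with $\sum_{k>L}k^{-r}\le\eta/2$, and subdivide only the first $\min(L,d)$ coordinates. If $\delta_k$ are the half-widths of the boxes and the subdivision is fine enough, then $b_k=\delta_kk^{-r}$ has sum at most $\eta$. Write a point of a box with center $y^0$ as $y^0+(\delta_ky_k)_k$, $y\in Y$. The constants $C$ below do not depend on $\eta$.

(i) Put $v=u-u(y^0)$. Expanding \eqref{eq:abstract} about $(y^0,u(y^0))$ and inverting the linearization gives
\begin{equation}\label{eq:fixed}
v=\sum_{i=2}^pB_i(v,\dots,v)+\sum_kb_ky_k\sum_{i=0}^pB_{k,i}(v,\dots,v),
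\end{equation}
with $i$-linear maps of norm at most $C$. Iteration of \eqref{eq:fixed} produces a sum over plane rooted trees. A marked vertex with $i\in\{0,\dots,p\}$ children applies $\sum_kb_ky_kB_{k,i}$ to the values of its children. An unmarked vertex with $i\in\{2,\dots,p\}$ children applies $B_i$. All leaves are marked, so a tree with $t$ marked vertices has fewer than $2t$ vertices. There are at most $C^t$ such trees.

For small $\eta$ the series therefore converges absolutely, has norm $\mathcal O(\eta)$ and solves \eqref{eq:fixed}. On a ball of fixed small radius the right side of \eqref{eq:fixed} has Lipschitz constant at most $1/2$, so this is the only solution in that ball. The given branch is continuous and vanishes at the center of the box. Hence it equals the series on the whole box.

Label the marked vertices, and attach above the root one more vertex, which represents $g$. When an edge is deleted, the part below it evaluates to a vector in $H$. The part above it is a linear functional of that vector. Both have norm at most $C^{t+1}$, which proves (i).

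(ii) Let $a^0=a(y^0)$, and let $\mathsf S$ map $F$ to $\nabla v$, where $\operatorname{div}(a^0\nabla v)=\operatorname{div}F$. By the Schauder estimate \cite[Section 8.11]{GT} and the energy estimate, $\mathsf S$ has norm at most $C$ on $C^\alpha$. Put $z=\sum_kb_ky_k\,k^r\psi_k$. Then $a-a^0=\sum_{l\ge1}a_lz^l$ with $\|a_l\|_{C^\alpha}\le C$. If $F^0$ denotes the field on the right side of \eqref{eq:diffusion} at $y^0$, we have for small $\eta$
\[
\nabla u=\sum_{i\ge0}\big(-\mathsf S\,(a-a^0)\big)^i\,\mathsf S\Big(F^0+\sum_kb_ky_k\,k^rF_k\Big).
\]
The part of degree $t$ is a sum of at most $C^t$ terms. Each term is built from $t$ factors $k^r\psi_k$ or $k^rF_k$, by multiplication and by $\mathcal O(t+1)$ applications of fixed operators of norm at most $C$ on $C^\alpha$.

Let $X_t$ be $(\R^d)^{\otimes t}$ with the convex hull in (ii) as its unit ball. Then $X_1=\ell_\infty^d$, so $(k^r\psi_k)_k$ and $(k^rF_k)_k$ have norm at most $K$ in $C^\alpha(\mathbb T;X_1)$. Since $\|w\otimes T\|_{X_{t+1}}\le\|w\|_{X_1}\|T\|_{X_t}$, the pointwise tensor product maps $C^\alpha(X_1)\times C^\alpha(X_t)$ to $C^\alpha(X_{t+1})$ with norm at most $2$. Finally,
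\[
\|V\|_{C^\alpha(X_t)}=\sup_{\|\xi\|_{X_t^*}\le1}\|\xi(V)\|_{C^\alpha}.
\]
Consequently a bounded operator or functional on $C^\alpha$, applied entrywise, acts on $C^\alpha(X_t)$ with no increase in norm. Each term thus gives a tensor of $X_t$ norm at most $C^{t+1}$.
\end{proof}

By polarization, a product of $t$ linear forms is a two-layer network with activation $z\mapsto z^t$. Part (ii) is therefore a path-norm bound of the kind used in \cite{FZ}.

\subsection{A convex hypothesis set}\label{sec:set}
We may assume $\varepsilon<1/2$. We may also assume that $n$ is large, because the classes are uniformly bounded. Put
\[
n_1=n^{1-\varepsilon},\qquad m_1=\max\{1,mn^{-\varepsilon}\},\qquad t_0=\lceil\delta\log n\rceil ,
\]
where $\delta>0$ will be chosen small in terms of $\varepsilon$. We write
\[
X\la X'\quad\text{if}\quad X\le C_\delta\,n^{C\sqrt\delta}X',
\]
with $C$ independent of $\delta$. In particular $C^{t_0}\la1$ and $\log n\la1$. We work on one box of Lemma \ref{lem:local}.

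For $N\in\{1,2,4,\dots\}$ let $I_N=\{N,\dots,2N-1\}\cap[d]$. A \emph{component} of \eqref{eq:expansion} is the partial sum obtained by fixing $t$, $\theta$ and $(N_1,\dots,N_t)$ and restricting $k_i$ to $I_{N_i}$. We retain the components with
\[
t\le t_0,\qquad W:=N_1\cdots N_t\le n^A,\qquad A=\frac{2(r+1)}{r-1}.
\]
For given $t$ there are at most $\binom{\lfloor A\log_2n\rfloor+t}{t}\la1$ choices of $(N_i)$. Hence the number of retained components is $\la1$. Call their sum $\bar q$.

For a homogeneous polynomial of degree $t$, the supremum of its modulus plus the length of its gradient is at most $1+t$ times the sum of the moduli of its coefficients. In this sense the degrees above $t_0$ contribute at most $\sum_{t>t_0}(1+t)C_0^{2t+1}\eta^t$. A component has coefficient sum at most $C_0^{t+1}W^{1-r}$, and
\[
\sum_{(N_i):\,W>n^A}W^{1-r}\le n^{-r-1}\sum_{(N_i)}W^{(1-r)/2}\le C^tn^{-r-1}.
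\]
Taking first $\delta$ and then $\eta=\eta(\delta)$ small, we obtain
\begin{equation}\label{eq:tail}
\sup_Y\big(|q-\bar q|+|\nabla(q-\bar q)|\big)\le n^{-r}.
\end{equation}

We next assign a size to each retained component. Let $t_i$ be the number of $l\in[t]$ with $N_l=N_i$, and define
\[
\lambda_i=\max\{1,N_i/t_i\},\qquad \lambda=\max_i\lambda_i,\qquad D_S=\prod_{i\in S}\lambda_i,\qquad D=D_{[t]} .
\]
Let $\mathcal M_S$ be the span of the monomials $\prod_{i\in S}y_{k_i}$ with $k_i\in I_{N_i}$.

\begin{lemma}\label{lem:size}
For every $S\subset[t]$ we have $\dim\mathcal M_S\le(2e)^tD_S$. If the vectors $F(\mathbf k_S)$ lie in the unit ball of a Hilbert space, then
\begin{equation}\label{eq:moment}
\Big(\E\,\Big\|\sum_{\mathbf k_S:\ k_i\in I_{N_i}}F(\mathbf k_S)\prod_{i\in S}b_{k_i}y_{k_i}\Big\|^2\Big)^{1/2}\le2^{t/2}D_S^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the value $N=N_i$ occurs $t'$ times in $S$, where $1\le t'\le t_i$. The number of monomials of degree $t'$ in $N$ variables is at most
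\[
\frac{(N+t_i)^{t'}}{t'!}\le(2\lambda_i)^{t'}\frac{t_i^{t'}}{t'!}\le(2e)^{t_i}\lambda_i^{t'}.
\]
Multiplying over the distinct values of $N$ proves the first claim.

All monomials have nonnegative mean. Expanding the square therefore bounds the left side of \eqref{eq:moment} by
$\big\|\prod_{i\in S}N_i^{-r}\sum_{k\in I_{N_i}}y_k\big\|_2$.
Different blocks are independent, and Khintchine's inequality gives
\[
\Big\|\sum_{k\in I_N}y_k\Big\|_{2t'}\le\min\{N,\sqrt{2t'N}\}\le\sqrt2\,N\lambda_i^{-1/2}.
\]
It remains to note that $N_i^{1-r}\lambda_i^{-1/2}\le\lambda_i^{-s}$, since $\lambda_i\le N_i$ and $r>1$.
\end{proof}

We divide the retained components into three kinds. The downward closure of a set of multi-indices of order at most $t_0$ is at most $2^{t_0}$ times as large as the set.

\paragraph{(a) Small components: $D\le n_1$.} Let $\Lambda_a$ be the downward closure of the exponents of all monomials in their spaces $\mathcal M_{[t]}$. Then $0\in\Lambda_a$ and $|\Lambda_a|\la n_1$.

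\paragraph{(b) Components with one long index: $n_1<D<m_1\lambda$.} Let $\Lambda_b$ be the corresponding downward closure, with $\Lambda_a$ removed. Deleting a position $i$ with $\lambda_i=\lambda$ leaves a set $S$ with $D_S<m_1$. Let $\Gamma$ be the downward closure of the exponents in all these spaces $\mathcal M_S$. Then
\begin{equation}\label{eq:Gamma}
|\Gamma|\la m_1,\qquad\text{and each $\nu\in\Lambda_b$ has an index $k(\nu)$ with }\nu-\mathbf e_{k(\nu)}\in\Gamma .
\end{equation}
Indeed, $0\ne\nu\le\mu+\mathbf e_k$ for some $\mu\in\Gamma$. We take $k(\nu)=k$ if $\nu_k\ge1$, and any index in the support of $\nu$ otherwise. Since $D\geq\lambda$, this kind does not occur when $m_1=1$.

\paragraph{(c) Remaining components: $D>n_1$ and $D\ge m_1\lambda$.} We place each such component $\gamma$ in a compact symmetric convex set $\cK_\gamma$.

Suppose first that $\cQ=\cQ_p$. Give the vertex labeled $i$ the weight $\log\lambda_i$, and the other vertices weight zero. Every weighted tree has a centroid, that is, a vertex whose removal leaves subtrees each carrying at most half of the total weight. Here there are at most $p+1$ subtrees, and together they weigh at least $\log(D/\lambda)\ge\log m_1$. The label set $S$ of the heaviest one satisfies $m_1^{1/(p+1)}\le D_S\le\sqrt D$. Therefore
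\begin{equation}\label{eq:cut}
\max\{D_S,D_{S^c}\}\le D\,m_1^{-2\kappa}.
\end{equation}
This subtree is attached by a single edge. By Lemma \ref{lem:local}(i), the component equals $\<F(y),G(y)\>$ with $F\in\mathcal M_S\otimes H$ and $G\in\mathcal M_{S^c}\otimes H$. Expand $F$ and $G$ in $L^2$-orthonormal bases $(f_a)$ of $\mathcal M_S$ and $(g_b)$ of $\mathcal M_{S^c}$. The matrix of inner products of their coefficients is a product of two Hilbert--Schmidt operators. Its nuclear norm $\|\cdot\|_*$ is thus at most $\|F\|_{L^2}\|G\|_{L^2}$. By \eqref{eq:moment}, the component lies in
\[
\cK_\gamma=\Big\{\sum_{a,b}M_{ab}f_ag_b:\ \|M\|_*\le2^tC_0^{2t+2}D^{-s}\Big\}.
\]

If $\cQ=\cD_\alpha$, Lemma \ref{lem:local}(ii) allows us to take for $\cK_\gamma$ the convex hull of the \emph{atoms}
\[
C_0^{t+1}\prod_{i=1}^t\Big(\sum_{k\in I_{N_i}}\sigma^i_kb_ky_k\Big),\qquad\sigma_k^i=\pm1 .
\]
Each atom has $L^2$ norm $\la D^{-s}$ by \eqref{eq:moment}. There are at most $2^{t^2\lambda}$ atoms, since $N_i\le t\lambda$.

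\medskip
Let $U=\operatorname{span}\{P_\nu:\nu\in\Lambda_a\cup\Lambda_b\}$, let $\Pi$ be the orthogonal projection onto $U$, and put $\cK=\sum_\gamma\cK_\gamma$. The set $U+\cK$ is closed and convex, it does not depend on $q$, and
\[
\bar q\in U+\cK\subset\cP .
\]
Here $\cP$ is the span of the $P_\nu$ with $\nu$ in the downward closure of all retained exponents. Its elements have degree at most $t_0$, and $\dim\cP\la n^A$.

\subsection{An upper bound for the error}\label{sec:upper}
We need three known estimates.

\begin{lemma}[\bf Polynomial inequalities]\label{lem:poly}
If $h$ is a polynomial of degree at most $t$, $t\ge1$, and $P\ge2$, then $\|h\|_P\le(CP)^t\|h\|_2$ and $\|\nabla h\|_2\le Ct^{5/2}\|h\|_2$, with $C$ absolute. Also $\|P_\nu\|_\infty\le3^{|\nu|/2}$.
\end{lemma}
\begin{proof}
The first inequality holds for all log-concave measures \cite[Theorem 7]{CW}. For the second, let $\E_k$ average over $y_k$. The one-dimensional Markov inequality in $L^2$ gives $\|\partial_kh\|_2\le Ct^2\|h-\E_kh\|_2$, and the Legendre expansion gives $\sum_k\|h-\E_kh\|_2^2\le t\|h\|_2^2$. Finally, $\|P_\nu\|_\infty^2=\prod_k(2\nu_k+1)$.
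\end{proof}

\begin{lemma}[\bf Sums of random matrices \cite{Tr}]\label{lem:matrix}
Let $Z_i$ be independent centered $M_1\times M_2$ matrices. Put $v=\max\{\|\sum_i\E Z_iZ_i^T\|,\|\sum_i\E Z_i^TZ_i\|\}$. Then
\[
\E\Big\|\sum_iZ_i\Big\|\le C\log(M_1+M_2)\Big(\sqrt v+\big(\E\max_i\|Z_i\|^2\big)^{1/2}\Big).
\]
\end{lemma}

\begin{lemma}[\bf Median of means \cite{LM}]\label{lem:mom}
Let $1\le\tau\le cn'$. Given $n'$ independent copies of a real random variable of variance $\sigma^2$, the median-of-means estimator, which does not use $\sigma$, has error at most $C\sigma\sqrt{\tau/n'}$ with probability at least $1-e^{-\tau}$.
\end{lemma}

For $\nu\in\Lambda_b$ and $k=k(\nu)$, let $Q_\nu(y)$ be the integral of $P_\nu$ in its $k$th variable from $y_k$ to $1$. Since $\nu_k\ge1$, this function vanishes at $y_k=\pm1$. Integration by parts gives, for $w\in C^1(Y)$,
\begin{equation}\label{eq:parts}
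\<w,P_\nu\>=\E\big[Q_\nu\,\partial_{k(\nu)}w\big],\qquad \|Q_\nu\|_\infty\le2\cdot3^{t_0/2}.
\end{equation}

\begin{dfn}[\bf Gradient-enhanced projection step]
Given $h\in\cP$, put $w=q-h$. Take fresh independent uniform samples: $n'$ values of $w$ and, if $m_1>1$, also $m'$ gradients of $w$. Define $\hat w=\sum_\nu\hat w_\nu P_\nu\in\cP$ as follows. For $\nu\in\Lambda_b$, the coefficient $\hat w_\nu$ is the sample mean of $Q_\nu\partial_{k(\nu)}w$. For the other $\nu$ it is the sample mean of $wP_\nu$. For $\cD_\alpha$, the part $(I-\Pi)\hat w$ is replaced by the median-based estimate described in the next proof. The new iterate is
\begin{equation}\label{eq:step}
h^+=\operatorname*{arg\,min}_{f\in U+\cK}\|f-h-\hat w\|_2 .
\end{equation}
\end{dfn}

For $\cQ_p$, problem \eqref{eq:step} is a least-squares problem with nuclear-norm constraints in $\la n^A$ unknowns.

\begin{lemma}\label{lem:noise}
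Suppose $n\la n'\le n$ and, if $m_1>1$, $m\la m'$. Let $\delta$ be small enough in terms of $\varepsilon$. There is a number $\Delta$ with $n^{-r}\le\Delta\la n_1^{-s}m_1^{-\kappa}$ such that, for every $h\in\cP$, with probability at least $1-n^{-\delta}$,
\begin{equation}\label{eq:noise}
\|\Pi(\hat w-w)\|_2\le\frac R4,\qquad \sup_{f\in\cK}\big|\<\hat w-w,(I-\Pi)f\>\big|\le\Delta R,
\end{equation}
where $R=\|\bar q-h\|_2+n^{-r}$.
\end{lemma}

\begin{proof}
Put $P=\delta^{-1/2}\geq2$. Then $n^{1/P}\la1$ and $(CP)^{t_0}\la1$. By Lemma \ref{lem:poly} and \eqref{eq:tail},
\[
\|w\|_{2P}+\|\nabla w\|_2\la R,\qquad \|f\|_{2P}\la\|f\|_2\quad\text{whenever }\deg f\le t_0 .
\]

\emph{The linear part.} The coefficient estimates are unbiased by \eqref{eq:parts}. By \eqref{eq:Gamma}, each $k$ equals $k(\nu)$ for at most $|\Gamma|$ indices $\nu$. Therefore
\[
\E\|\Pi(\hat w-w)\|_2^2\la\frac{|\Lambda_a|}{n'}\|w\|_2^2+\frac{|\Gamma|}{m'}\sum_k\|\partial_kw\|_2^2\la n^{-\varepsilon}R^2,
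\]
where the second term is absent if $m_1=1$. Note that this bound does not involve $|\Lambda_b|$, which may be far larger than $n$. For small $\delta$ and large $n$, Markov's inequality gives the first estimate in \eqref{eq:noise} with failure probability at most $n^{-\delta}/2$.

\emph{The convex part for $\cQ_p$.} Fix a component $\gamma$ of kind (c). Let $Z(y)$ be the matrix with entries $w(y)\,[(I-\Pi)(f_ag_b)](y)$, and let $\bar Z$ be its sample mean. By duality of the nuclear and operator norms,
\[
\sup_{f\in\cK_\gamma}|\<\hat w-w,(I-\Pi)f\>|\la D^{-s}\|\bar Z-\E Z\| .
\]
If $f\in\mathcal M_S$ and $g\in\mathcal M_{S^c}$ have unit $L^2$ norm, then
\[
\|w\,(I-\Pi)(fg)\|_P\le\|w\|_{2P}\|(I-\Pi)(fg)\|_{2P}\la R\,\|fg\|_2\le R\,\|f\|_4\|g\|_4\la R .
\]
Squaring and summing over $g=g_b$ for an arbitrary unit $f$ gives $\|\E ZZ^T\|\la D_{S^c}R^2$. In the same way $\|\E Z^TZ\|\la D_SR^2$. Centering can only decrease these two matrices. Also, by Minkowski's inequality for the Frobenius norm,
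\[
\Big(\E\max_{i\le n'}\|Z(y^{(i)})-\E Z\|^2\Big)^{1/2}\le2n^{1/P}\Big(\sum_{a,b}\|Z_{ab}\|_P^2\Big)^{1/2}\la\sqrt D\,R .
\]
Lemma \ref{lem:matrix} and \eqref{eq:cut} now give
\[
\E\sup_{f\in\cK_\gamma}|\<\hat w-w,(I-\Pi)f\>|\la R\,D^{1/2-s}n^{-1/2}\big(m_1^{-\kappa}+n^{-1/2}\big)\le2R\,n_1^{-s}m_1^{-\kappa}.
\]
The last step uses $D>n_1$ and $s>1/2$. Summing over $\gamma$ and applying Markov's inequality proves the second estimate in \eqref{eq:noise}, with failure probability at most $n^{-\delta}/2$.

\emph{The convex part for $\cD_\alpha$.} For each atom $f$ of a component $\gamma$, we estimate $\<w,(I-\Pi)f\>$. The random variable $w\,(I-\Pi)f$ has $L^2$ norm $\la RD^{-s}$. If $\lambda>n_1$, we use the estimate $0$. If $\lambda\le n_1$, we use Lemma \ref{lem:mom} with $\tau=t^2\lambda+\log n\la\lambda$, which is admissible for small $\delta$ and large $n$. By a union bound, outside an event of probability $\la1/n$ the errors for all atoms of all components are
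\[
\la RD^{-s}\sqrt{\lambda/n_1}\le R\,D^{1/2-s}(n_1m_1)^{-1/2}\le R\,n_1^{-s}m_1^{-1/2}.
\]
We define $(I-\Pi)\hat w$ to be an element of $\cP\cap U^\perp$ whose inner products with all the atoms have the smallest maximal deviation from these estimates. The projection of $w$ onto $\cP\cap U^\perp$ is a competitor. Hence $|\<\hat w-w,(I-\Pi)f\>|$ is at most twice the last bound for every atom $f$. Taking convex hulls and summing over $\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Consider one step on which \eqref{eq:noise} holds, and put $x=\|h^+-\bar q\|_2$. Since $\bar q\in U+\cK$, the optimality condition for \eqref{eq:step} gives
\[
x^2\le\<h+\hat w-\bar q,\,h^+-\bar q\>=\<\hat w-w,\,h^+-\bar q\>+\<q-\bar q,\,h^+-\bar q\>.
\]
We have $(I-\Pi)(h^+-\bar q)\in2(I-\Pi)\cK$. Thus \eqref{eq:noise} and \eqref{eq:tail} imply $x^2\le(R/4+\Delta)x+2\Delta R$, and so
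\[
x\le R/4+\Delta+\sqrt{2\Delta R}\le R/2+3\Delta .
\]
The next value of $R$ is therefore at most $R/2+4\Delta$. Starting from $h=0$, we reach $R\le9\Delta$ after $\mathcal O(\log n)$ steps. Then $\|q-h\|_2\le9\Delta$.

It remains to distribute the samples. Use the first $\lfloor m/2\rfloor$ points for gradients and the last $\lfloor n/2\rfloor$ points for values. The number of boxes is bounded independently of $n$ and $d$, and gradients are used only if $m>n^\varepsilon$. By Chernoff's bound, every box receives a fixed fraction of each sample that is used, except with probability $Ce^{-cn^\varepsilon}$. Given the assignment of points to boxes, the points are independent and uniform in their boxes. Splitting them into $\mathcal O(\log n)$ batches meets the hypotheses of Lemma \ref{lem:noise}.

Let $\hat q$ equal the final iterate on each box. With probability at least $1-Cn^{-\delta/2}$,
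\[
\|q-\hat q\|_2\la n_1^{-s}m_1^{-\kappa}\le2\,n^{(s+\kappa)\varepsilon}\,n^{-s}(m+1)^{-\kappa}.
\]
Taking $\delta$ small and renaming $\varepsilon$ proves the claim.
\end{proof}

By Lemma \ref{lem:poly} and \eqref{eq:tail}, the piecewise gradient of $\hat q$ approximates $\nabla q$ in $L^2$ at the same rate.

\subsection{A lower bound for the error}\label{sec:lower}
We embed a large Gaussian linear model in each class and use the following standard argument.

\begin{lemma}\label{lem:gauss}
Let $\xi\mapsto q_\xi$ be linear on $\R^B$, $B\ge8$, with $\|q_\xi\|_2\ge\sigma|\xi|$. Suppose that $q_\xi\in\cQ$ with probability at least $9/10$ for standard Gaussian $\xi$. If a method makes at most $B/2$ scalar linear measurements of $\xi$, then for some $q\in\cQ$ its error exceeds $\sigma\sqrt B/10$ with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Condition on the randomness of the method and, successively, on the measurements. The conditional law of $\xi$ is a standard Gaussian on an affine subspace of dimension at least $B/2$. The set of $\xi$ with $\|q_\xi-\hat q\|_2\le\sigma\sqrt B/10$ lies in a ball of radius $\sqrt B/5$. Among balls of a given radius, the centered one has the largest Gaussian measure. By the chi-square lower tail bound, the conditional probability of this set is at most $(0.08\,e^{0.92})^{B/4}<1/10$. The success probability given $q_\xi\in\cQ$ is therefore at most $1/9$.
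\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By monotonicity we may assume $m\ge1$. Fix a large integer $t>j$, on which the constants may now depend. Let $L$ be the smallest power of two with $L^t\ge6m(tL+1)^j$, and put
\[
E=L^t,\qquad N=\lceil n/m\rceil,\qquad B=NE,\qquad d=tL+N .
\]
Then $L\le Cm^{1/(t-j)}$. Split the first $tL$ parameters into blocks $y^1,\dots,y^t\in[-1,1]^L$, and call the last $N$ parameters $y'_1,\dots,y'_N$.

Both families below are linear in $y'$. At a given point, at most $(N+1)(tL+1)^j$ of their derivatives of order at most $j$ can be nonzero. The total number of measurements is thus at most
\[
n+m(N+1)(tL+1)^j\le3mN(tL+1)^j\le B/2 .
\]
With a small constant $c_0$, put $\beta=c_0(tL)^{-r}$ and $\beta'=c_0d^{-r}$. Since $d\le2tLN$,
\begin{equation}\label{eq:beta}
\beta'\beta^t\sqrt B\ge cL^{-r}B^{-s}.
\end{equation}

\emph{The class $\cQ_p$.} Take $t=(p+1)l$ and $M=L^l=E^{2\kappa}$. Rename the blocks $y^{i,a}$ with $i\in[p+1]$ and $a\in[l]$. Let $G_1,\dots,G_N$ be $p$-linear maps $(\R^M)^p\to\R^M$ of norm at most one, where $\R^M=(\R^L)^{\otimes l}$. Consider the triangular system
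\begin{align*}
u_0&=1,\\
u_{i,a}&=\beta\,u_{i,a-1}\otimes y^{i,a}&&(i\in[p],\ a\in[l],\ u_{i,0}:=u_0),\\
v_0&=\beta'\sum_{k=1}^Ny_k'\,G_k(u_{1,l},\dots,u_{p,l}),\\
v_a&=\beta\,v_{a-1}\cdot y^{p+1,a}&&(a\in[l]),
\end{align*}
where the dot contracts the first tensor index. Let $H$ be the orthogonal sum of the spaces of all the unknowns.

The system has the form \eqref{eq:abstract}, with $\cF_0$ equal to the identity minus a unit vector. Each parameter multiplies one linear or $p$-linear map, of norm at most $\beta$ or $\beta'$ respectively. The $k$th of these norms is at most $k^{-r}$, and their sum is at most $2c_0$. For small $c_0$, the right side is a $\frac12$-contraction of the ball of radius $2$ into itself. Hence the solution and the inverse linearization have norm at most $2$. The scalar $v_l$ therefore belongs to $\cQ_p$. Regarding $G_k$ as a tensor with $E$ entries, we have
\[
v_l=\beta'\beta^t\sum_{k=1}^Ny_k'\,\<G_k,y^1\otimes\dots\otimes y^t\>.
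\]

Take $G_k=\xi_k/(C\sqrt{M\log n})$, where $\xi=(\xi_k)\in\R^B$ is standard Gaussian, and let $q_\xi$ be given by the last formula. A net argument on the $p+1$ unit spheres of $\R^M$, with a union bound over $k\le N\leq n$, shows that all $G_k$ have norm at most one with probability at least $9/10$. Distinct multilinear monomials are orthogonal, so Lemma \ref{lem:gauss} applies with $\sigma=c\beta'\beta^t(M\log n)^{-1/2}$. By \eqref{eq:beta},
\begin{equation}\label{eq:lower}
\cE_j(n,m;\cQ_p)\ge c\,(\log n)^{-1/2}L^{-r}(NE)^{-s}E^{-\kappa}.
\end{equation}
Since $N\le2n/m$, $L\le Cm^{1/(t-j)}$ and $E\le Cm^{t/(t-j)}$, the claim follows for large $t$.

\emph{The class $\cD_\alpha$.} Multiply $\beta$ and $\beta'$ by $E^{-\alpha}$. All functions on $\mathbb T$ will depend on $x_1$ only. Divide $(0,1/2)$ into $E$ equal cells, indexed by $\iota\in[L]^t$. Let $\chi_\iota$ and $\tilde\chi_\iota$ be rescaled translates of two fixed smooth nonzero bumps with values in $[0,1]$. We choose them supported in cell $\iota$, with $\tilde\chi_\iota=1$ on the support of $\chi_\iota$. Let $\mathsf H$ be an $L\times L$ Hadamard matrix.

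Take $\Phi=\exp$, $\psi_0=0$ and $F_0=0$. The parameter $y^i_a$, $a\in[L]$, enters only the coefficient, through the even extension of
\[
\beta\sum_\iota\mathsf H_{\iota_i,a}\,\tilde\chi_\iota .
\]
The parameter $y'_k$ enters only the right side. Its field points in the direction $x_1$ and is the odd extension of
\[
\frac{\beta'}{C\sqrt{\log n}}\sum_\iota\xi_{k,\iota}\,\chi_\iota .
\]
A sum of these bumps with coefficients in $[-1,1]$ has $C^\alpha$ norm at most $CE^\alpha$. For small $c_0$ the problem is thus admissible whenever $\max|\xi_{k,\iota}|\le C\sqrt{\log n}$. This event has probability at least $9/10$.

Let $F$ be the total field. The function $F/a$ is odd in $x_1$, so it has mean zero, and $\nabla u=F/a$ solves \eqref{eq:diffusion}. Let $\ell$ integrate the first component over $\{0<x_1<1/2\}$. Then
\[
q_\xi(y)=\frac{c\beta'}{E\sqrt{\log n}}\sum_{k,\iota}\xi_{k,\iota}\,y_k'\exp\Big(-\beta\sum_{i,a}\mathsf H_{\iota_i,a}\,y^i_a\Big).
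\]
For $z$ uniform on $[-1,1]$, put $\gamma_0=\E\cosh\beta z\ge1$ and $\gamma_1=\sqrt3\,\E[z\sinh\beta z]\ge\beta/\sqrt3$. The inner product of the double sum with the orthonormal function $3^{(t+1)/2}y'_ky^1_{a_1}\cdots y^t_{a_t}$ is
\[
3^{-1/2}\gamma_0^{tL-t}(-\gamma_1)^t\sum_\iota\xi_{k,\iota}\prod_{i=1}^t\mathsf H_{\iota_i,a_i}.
\]
The matrix $E^{-1/2}\mathsf H^{\otimes t}$ is orthogonal. By Bessel's inequality, Lemma \ref{lem:gauss} applies with $\sigma=c\beta'\beta^t(E\log n)^{-1/2}$. We obtain the right side of \eqref{eq:lower} with $\kappa=1/2$ and the additional factor $E^{-\alpha(t+1)}$. Choosing first $t$ large and then $\alpha$ small proves the claim. For $m\le1$ the number $E$ is a constant, so no restriction on $\alpha$ is needed.
\end{proof}

\section{Applications to uncertainty quantification}
\subsection{The value of an adjoint solve}
For equation \eqref{eq:abstract} we have $\partial_kq=-\<\zeta,\cF_k(u)\>$, where $D_u\cF(y,u)^*\zeta=g$. An $(n,m)$-method therefore uses $n$ forward solves and $m$ linear adjoint solves. Table \ref{tab} lists the exponents given by Theorem \ref{thm:main}.

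\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class & $m=0$ & $m=n^\vartheta$ & $m=n$\\
\midrule
H\"older diffusion & $r-\frac12$ & $r-\frac12+\frac\vartheta2$ & $r$\\[2pt]
Linear equations & $r-\frac12$ & $r-\frac12+\frac\vartheta4$ & $r-\frac14$\\[2pt]
Quadratic equations & $r-\frac12$ & $r-\frac12+\frac\vartheta6$ & $r-\frac13$\\[2pt]
Equations of degree $p$ & $r-\frac12$ & $r-\frac12+\frac\vartheta{2p+2}$ & $r-\frac{p}{2p+2}$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents of $1/n$ in the $L^2$ error, for $0\le\vartheta\le1$. In the first row, the entries with gradients are attained for every $\alpha$ and are optimal in the limit $\alpha\to0$.}
\label{tab}
\end{table}

Any fixed proportion of gradients, such as the $20\%$ used in \cite{FZ}, gives the full gain in the exponent. A proportion that decays like a power of $n$ does not. The gain matters most when the parameters decay slowly. For $r$ close to $1$, accuracy $\Delta$ needs about $\Delta^{-2}$ solves without gradients. With gradients, about $\Delta^{-4/3}$ solves suffice for general linear equations, and about $\Delta^{-1}$ for H\"older diffusion.

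\subsection{Examples}
\paragraph{Elliptic equations with random inputs.}
The test problem of \cite{FZ} is $-\operatorname{div}(a\nabla u)=f$ on the unit square with zero boundary values. There $\log(a-\frac12)$ is affine in $y$, and $q=u(\frac12,\frac12)$. Reflect $a$ evenly and $u,f$ oddly across the sides. After rescaling, this gives a periodic problem with H\"older coefficients. The reflected $f$ is bounded and has mean zero, so $f=-\operatorname{div}F_0$ with $F_0\in C^\alpha$. The reflected $u$ has mean zero, so its point values are bounded functionals of $\nabla u$. Thus all problems of this form with $\|\psi_k\|_{C^\alpha}=\mathcal O(k^{-r})$ are approximated at the rate $n^{-r+\varepsilon}$.

\paragraph{Rough coefficients.}
Let $a=\psi_0+\sum_ky_k\psi_k$ be uniformly elliptic on a bounded Lipschitz domain, with $\|\psi_k\|_{L^\infty}=\mathcal O(k^{-r})$. Let the source and the output functional lie in $H^{-1}$. This is the setting of \cite{CDS}. Taking $H=H_0^1$ and identifying it with its dual, we have $q\in\cQ_1$. The rate $n^{-(r-1/4)+\varepsilon}$ therefore needs no spatial regularity. The same holds for every uniformly well-posed affine linear problem with this decay, symmetric or not.

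\paragraph{Nonlinear equations.}
Consider the stationary Navier--Stokes equations in two or three dimensions, with affine, uniformly positive viscosity and affine forcing of the above decay. On the divergence-free fields in $H_0^1$ they have the form \eqref{eq:abstract} with $p=2$. For small forcing the linearization is uniformly invertible, and bounded linear outputs are approximated at the rate $n^{-(r-1/3)+\varepsilon}$. For $-\operatorname{div}(a\nabla u)+u^3=f$ in dimension at most three, with $a$ as in the previous example, we have $p=3$ and the rate $n^{-(r-3/8)+\varepsilon}$.

The lower bounds concern each class as a whole. A particular equation may admit a faster rate, as the diffusion case shows.

\section{Conclusion}
Adjoint gradients improve the dimension-independent convergence rate of non-intrusive surrogates. With $n$ samples, of which $m$ carry gradients, the optimal error for equations of degree $p$ is $n^{-(r-1/2)}(m+1)^{-1/(2p+2)}$, up to $n^{\pm\varepsilon}$. For H\"older diffusion the exponent of $m+1$ improves to $1/2$.

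These results count solves. Our constants are large when $\varepsilon$ is small, and the estimator for $\cD_\alpha$ optimizes over exponentially many atoms. We have not shown that the network training used in \cite{FZ} attains the optimal rates. That question remains open, as do the exact exponent for a fixed $\alpha>0$ and the extension to unbounded Gaussian parameters.

\end{document}
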